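# How Many Must Say? The Sample Complexity of Protected User Consent for Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Protected User Consent (PUC), introduced by Leemann et al., specifies how a model may use optional personal data without drawing inferences from a refusal to share. Their convergence bound contains a factor $2^r$ for $r$ optional features, which they attribute to their data augmentation. We show that an exponential cost belongs to PUC itself. For bounded labels and squared loss, the worst-case minimax error of learning PUC from $N$ users, within a class of $M$ models that contains it, is

$$\Theta\Big(\min\Big\{1,\ \tbinom{r}{\lfloor r/2\rfloor}\frac{\log M}{N}\Big\}\Big).$$

If only some disclosure patterns are offered, a combinatorial width replaces the binomial coefficient. A new estimator attains the rate by comparing models on the minimal feature sets where they disagree. For decision trees with $L$ leaves its overhead is $O(L^2)$, whereas least squares on any fixed augmentation needs $\Omega(2^r)$ users on some pair of small trees. For models of fixed interaction order $D$, the optimal overhead is $\Theta(r^{2D})$. For independent features shared at a known rate, we find a sharp exponential sample threshold.

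## 1 Introduction

Data protection law increasingly lets people choose what an automated system learns about them. Consider a health insurer that requires some base information and accepts the results of twenty optional medical tests. Leemann et al. (2024) argue that a customer's refusal to submit a result should not affect the quote. Their PUC model prices each customer by the average cost of everyone with the same base information who submitted *at least* the same results.

Suppose that every set of ten tests is submitted by equally many customers, and that one further group of the same size submits all twenty. That group contains one customer in 184,757. If all submitted results are favorable, it nevertheless carries half the weight in everybody else's quote. A sample that misses this group can predict costs well while revealing little about the PUC prices.

Leemann et al. learn PUC by a data augmentation called PUCIDA. Their Theorem 4 bounds the error of a tabular estimator by $O(2^r|\mathcal X|^2/N)$, given $N$ augmented samples on a finite feature space $\mathcal X$. They trace the factor $2^r$ to the resampling. Since $|\mathcal X|$ is itself exponential in $r$, the natural way to improve the bound is to combine a better algorithm with a restricted model class. Ordinary regression over $M$ models has error $O(\log M/N)$ in any dimension, if one of the models is correct. We determine how close PUC can come to this.

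**Contribution.** All results concern labels in $[0,1]$, squared loss and finite model classes.

- **Lower bound.** Even if the class contains the PUC model, every learner pays a factor of order $\binom r{\lfloor r/2\rfloor}$ in the worst case. For a restricted menu of disclosure patterns, the factor is the menu's width.
- **Algorithm.** We match this bound for every menu, without knowing how users decide to share. The guarantee extends to misspecified classes, and a second lower bound limits how far its approximation term can be weakened.
- **Separation.** For every fixed augmentation, there are two small decision trees on which least squares needs $\Omega(2^r)$ users for constant accuracy. Our estimator needs $O(1)$.
- **Structured settings.** For well-specified classes of fixed interaction order $D$, the optimal factor is $\Theta(r^{2D})$. For independent features shared at a known rate $\rho$, learning becomes possible at $\exp(\gamma(\rho)r\pm O(\sqrt r))$ users, with $\gamma(\rho)>0$ explicit.

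## 2 Related Work

**Prediction with Missing Values.** The PUC model is the population limit of the complete-case submodels of Fletcher Mercaldo and Blume (2020). Catoire, Genuer and Proust-Lima (2026) show that these submodels are generally inconsistent for the usual prediction targets. Ayme et al. (2022) obtain rates for the pattern-wise Bayes predictor, which is allowed to exploit refusals. We take the complete-case limit as the target. We know of no earlier sample complexity lower bound for it.

**Covariate Shift.** By Lemma 2 of Leemann et al., PUCIDA creates a covariate shift with density ratio at most $2^r$. The disagreement-based regression of Amortila, Cao and Krishnamurthy (2024) therefore gives error $O(\delta^2+2^r\log M/N)$ from $N$ independent augmented samples, where $\delta$ is the sup-norm misspecification. This is the strongest earlier upper bound we know for our problem. Lower bounds for covariate shift do not transfer, because our training and test users have the same distribution.

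**Techniques.** Estimation by pairwise tests goes back to Le Cam and to Birgé (1983). Discarding small disagreements is the idea of Amortila et al., and we select the scale in the manner of Lepski (1990). The new step is to test on minimal disagreement sets, which form an antichain. Our lower bounds use Assouad's method (Tsybakov 2009) and a collision argument familiar from distribution-free inference (Barber 2020). Theorem 6 follows the analysis of importance sampling by Chatterjee and Diaconis (2018).

## 3 Problem Formulation

### 3.1 Formalization and Notation

A user has base features $B$, optional features $Z_1,\dots,Z_r$ and a label $Y\in[0,1]$, and discloses a set $A\subseteq[r]$. A learner observes $N$ independent records $(B,A,Z_A,Y)$. Thus $N$ counts users, not augmented copies. Learners may be randomized and may output any predictor.

The set $A$ belongs to a known *menu* $\mathcal P\subseteq 2^{[r]}$, which contains $\emptyset$ and at least one other set. The setting of Leemann et al. is *free choice*, $\mathcal P=2^{[r]}$. Sums and maxima over $I\subseteq A$ always range over $I\in\mathcal P$.

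A *model* $f$ is a family of functions $f_I(b,z_I)\in[0,1]$, $I\in\mathcal P$. For a given user and $I\subseteq A$, we abbreviate $f_I(B,Z_I)$ to $f_I$. The PUC model $h$ and the PUC-Gap of Leemann et al. are

$$h_I(b,z_I)=\mathbb E[Y\mid B=b,\ A\supseteq I,\ Z_I=z_I],\qquad \operatorname{Gap}^2(f)=\mathbb E(f_A-h_A)^2 .$$

By the definition of $h$, all bounded functions $\phi_I(B,Z_I)$ satisfy

$$\mathbb E\sum_{I\subseteq A}\phi_I\,(Y-h_I)=0. \tag{1}$$

In all our lower bounds $Z_i=\mathbf 1[i\in A]$, so users disclose exactly their favorable results. The assumption $Y\perp A\mid B,Z$ of Leemann et al. then holds. Our upper bounds do not need it.

### 3.2 Desiderata

**Desideratum 1: Sample efficiency.** Let $\varepsilon_f=\max_{I\subseteq A}|f_I-h_I|$. A class $\mathcal F$ is *well specified* if $\varepsilon_f=0$ almost surely for some $f\in\mathcal F$. For $M\ge2$, we want to attain

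$$R(N,M)=\sup_{|\mathcal F|\le M}\ \inf_{\hat f}\ \sup_p\ \mathbb E\operatorname{Gap}^2(\hat f).$$

The outer supremum includes the choice of feature spaces. The inner one is over distributions $p$ for which $\mathcal F$ is well specified.

**Desideratum 2: Robustness.** The guarantee should survive small errors in the class. For $j\ge1$, define

$$\operatorname{App}_j(f)=\min_{a\ge0}\big\{a+j\,\mathbb E(\varepsilon_f^2-a)_+\big\}.$$

This is the mean of $\varepsilon_f^2$ over the worst $1/j$ fraction of users (Rockafellar and Uryasev 2000). It is nondecreasing in $j$, and

$$\operatorname{Gap}^2(f)\le\operatorname{App}_j(f)\le\|\varepsilon_f\|_\infty^2.$$

## 4 Limits on Learning Protected User Consent

**Definition 1 (Width).** The *width* $\omega$ of a menu is the largest number of pairwise incomparable menu sets that are contained in a common menu set.

Under free choice, $\omega=\binom r{\lfloor r/2\rfloor}$ by Sperner's theorem (1928). A menu of nested consent tiers has $\omega=1$.

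**Theorem 1 (Estimation lower bound).** *For every menu, $N\ge1$ and $M\ge2$,*

$$R(N,M)\ge\frac1{384}\min\Big\{1,\frac{\omega\lfloor\log_2M\rfloor}{N}\Big\}.$$

*This holds even if the learner knows the distribution of $(B,A,Z)$.*

All proofs are in the appendix. In ordinary regression, one can also compete with the best model of a misspecified class. For PUC this is impossible without further assumptions.

**Theorem 2 (Approximation lower bound).** *For every menu and every $N$, there are a finite feature space and a two-model class $\mathcal F$ with the following property. For every learner there is a distribution under which $\mathbb E\operatorname{Gap}^2(\hat f)\ge1/64$, although some $f\in\mathcal F$ has*

$$\operatorname{Gap}^2(f)=0\qquad\text{and}\qquad\Pr(\varepsilon_f>0)\le\frac1{\omega+1}.$$

This applies already to one optional feature. The model $f$ in the theorem has $\operatorname{App}_j(f)\le j/(\omega+1)$. Hence a guarantee $C\min_f\operatorname{App}_j(f)+o_N(1)$, uniform over feature spaces, requires $Cj\ge(\omega+1)/64$.

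## 5 Attaining the Limits

### 5.1 The Minimal Disagreement Tournament

PUCIDA reuses a user's label on all $2^{|A|}$ subsets of the disclosed features, and the noise in these copies is shared. To compare two models, it suffices to use the subsets on which they first disagree.

For models $f,g$ and a scale $\tau\in(0,1]$, put $d_I=g_I-f_I$ and

$$w_I=\Big(|d_I|-\max\big\{\tau,\ \max_{J\subsetneq I}|d_J|\big\}\Big)_+,\qquad
\psi_\tau^{f,g}=\sum_{I\subseteq A}w_I\operatorname{sgn}(d_I)\Big(Y-\frac{f_I+g_I}2\Big).$$

An empty maximum is zero. The weight $w_I$ depends only on $(B,Z_I)$, so (1) applies. Also $\psi^{g,f}_\tau=-\psi^{f,g}_\tau$. Write $\mathbb P_N$ for the sample average. The estimator has three steps.

1. For each scale $\tau=2^{-j}$ with integer $0\le j\le\log_2N$, call $f$ *refuted at $\tau$* if $\mathbb P_N\psi_\tau^{f,g}>\tau^2$ for some $g\in\mathcal F$.
2. Score each $f$ by the largest scale at which it is refuted, or by zero if there is none.
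3. Output a model with the lowest score.

### 5.2 Theoretical Analysis

**Definition 2 (Disagreement width).** The *disagreement width* of $\mathcal F$ is the least integer $\kappa\ge1$ such that $\{I\subseteq A:|f_I-g_I|>t\}$ has at most $\kappa$ minimal sets, for all $f,g\in\mathcal F$, all users and all $t>0$.

Minimal sets are pairwise incomparable, so $\kappa\le\omega$.

**Theorem 3 (Oracle inequality).** *There is an absolute constant $C$ such that, for every distribution and every class of $M\ge2$ models with disagreement width $\kappa$, the tournament satisfies*

$$\mathbb E\operatorname{Gap}^2(\hat f)\le C\Big(\min_{f\in\mathcal F}\operatorname{App}_\kappa(f)+\frac{\kappa\log M}{N}\Big).$$

Together with Theorem 1, this determines the minimax rate.

**Corollary 1 (Minimax rate).** *For every menu, $R(N,M)=\Theta(\min\{1,\omega\log M/N\})$, with absolute constants.*

Nested tiers thus cost only a constant factor, however many tiers there are. Under free choice, the model class can still make $\kappa$ small.

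**Corollary 2 (Decision trees).** *Under free choice, let every model in $\mathcal F$ be a decision tree with at most $L$ leaves. Suppose each split inspects one feature, with "not disclosed" as a possible value. Then $\kappa\le L^2$.*

A *fixed augmentation* has weights $c_I\ge0$, not all zero, chosen independently of the class and the data. It outputs

$$\hat f\in\arg\min_{f\in\mathcal F}\ \mathbb P_N\sum_{I\subseteq A}c_I(f_I-Y)^2. \tag{2}$$

Exhaustive PUCIDA is the case $c_I\equiv1$. By Lemma 3 in the appendix, it has error $O(2^r\log M/N)$ on well-specified classes. No fixed reweighting removes the factor $2^r$.

**Theorem 4 (Fixed augmentations).** *Under free choice, for every $N$ and every fixed augmentation, there are a distribution and a well-specified class of two trees, with at most $r+1$ leaves each and $\kappa=1$, on which (2) has*

$$\mathbb E\operatorname{Gap}^2(\hat f)\ge\frac1{1536}\min\Big\{1,\frac{2^r}N\Big\}.$$

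On the same instance the tournament has error $O(1/N)$. Exhaustive PUCIDA is therefore within a factor $O(\sqrt r)$ of optimal on the hardest classes, but can be exponentially worse than optimal on easy ones.

**Practical considerations.** The tournament has no tuning parameters. A direct implementation examines $M^2$ pairs and up to $2^{|A|}$ subsets per user. We make no claim of computational efficiency.

## 6 Sharp Bounds in Structured Settings

This section assumes free choice.

### 6.1 Low-Order Interactions

A model has *interaction order $D$* if

$$f_I(b,z_I)=\sum_{J\subseteq I,\ |J|\le D}u_J(b,z_J)$$

for some functions $u_J$. Order one means that every disclosed feature adds its own bonus or surcharge. Let $R_D(N,M)$ be the minimax error restricted to classes of such models.

**Theorem 5 (Interaction order).** *For $D\ge1$, $r\ge2D$ and $M\ge2$,*

$$R_D(N,M)=\Theta_D\Big(\min\Big\{1,\frac{r^{2D}\log M}N\Big\}\Big),$$

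*with constants that depend only on $D$.*

In particular, additive PUC models cost a factor $r^2$ in the worst case, on top of the complexity $\log M$ of the class.

### 6.2 Independent Features

The instance behind Theorem 1 has dependent sharing decisions. An exponential cost remains without this dependence.

Call a distribution *$\rho$-independent* if $B$ and the $r$ pairs $(Z_i,\mathbf 1[i\in A])$ are mutually independent, and each feature is disclosed with probability $\rho\in(0,1)$. For $\lambda>0$, put

$$\gamma=\rho(2-\rho)\ln(2-\rho)+(1-\rho)^2\ln(1-\rho),$$

$$K_\pm=\exp\Big(\gamma r\pm\lambda\sqrt r\,\ln\frac{2-\rho}{1-\rho}\Big),\qquad \eta=e^{-2\lambda^2}.$$

Here $\gamma=\mathrm{KL}\big(\mathrm{Bern}(\rho(2-\rho))\,\|\,\mathrm{Bern}(\rho)\big)>0$. For $\rho=1/2$, $\gamma\approx0.131$.

**Theorem 6 (Sharp threshold).** *Suppose $\rho$ is known.*

*(a) There is a two-model class such that every learner, on some well-specified $\rho$-independent distribution, has*

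$$\mathbb E\operatorname{Gap}^2(\hat f)\ge\tfrac14(1-\eta)^2(1-N/K_-).$$

*(b) For every class of $M$ models there is a learner that, on every $\rho$-independent distribution, has*

$$\mathbb E\operatorname{Gap}^2(\hat f)\le\min_{f\in\mathcal F}\operatorname{Gap}^2(f)+\eta+4\sqrt{K_+\ln(2M)/N}.$$

The constant prediction $1/2$ always has $\operatorname{Gap}^2\le1/4$. So for fixed $M\ge2$ and $N=e^{\alpha r}$, the worst-case well-specified error tends, as $r\to\infty$, to the trivial value $1/4$ if $\alpha<\gamma$, and to zero if $\alpha>\gamma$.

## 7 Conclusion and Future Work

PUC can make the predictions for most users depend on a very rare group. For well-specified finite classes, the resulting worst-case sample overhead is the width of the consent menu, up to absolute constants. Under free choice, the factor $2^r$ can be reduced by a factor of order $\sqrt r$ and no further. Nested tiers, small trees and low-order interactions each avoid the exponential cost.

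It remains open whether the factor $L^2$ for trees is tight, and whether an efficient training procedure can match the tournament.

## Appendix A: Proofs

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart 2013). If $|\xi|\le b$ and $\operatorname{Var}\xi\le V$, then for $x>0$,

$$\Pr(\mathbb P_N\xi-\mathbb E\xi\ge x)\le\exp\Big(-\frac{Nx^2}{2V+4bx/3}\Big). \tag{3}$$

### A.1 Proof: Estimation lower bound (Theorem 1)

**Lemma 1.** *Let $\pi$ be a distribution on $\mathcal P$, and let $y:\mathcal P\to[-1,1]$ be nonzero in $L^2(\pi)$. Put $\bar y(I)=\mathbb E_\pi[y(A)\mid A\supseteq I]$, or zero where this is undefined. For all $n,N\ge1$ there is a class of at most $2^n$ models of the form $\frac12\pm\theta\bar y(I)$, with the sign depending on $b$, whose well-specified minimax error is at least*

$$\frac{\|\bar y\|^2}{96}\min\Big\{1,\frac n{N\|y\|^2}\Big\}.$$

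*The norms are those of $L^2(\pi)$.*

**Proof.** Let $\theta^2=\frac1{48}\min\{1,n/(N\|y\|^2)\}$, so that $\theta\le1/4$. Draw $B$ uniformly from $[n]$ and, independently, $A\sim\pi$. For $v\in\{\pm1\}^n$, let $Y$ be Bernoulli with mean $\frac12+\theta v_By(A)$. The PUC model is then $h_I^v(b)=\frac12+\theta v_b\bar y(I)$. These models form the class.

Let $v,v'$ differ only in coordinate $b$. Since

$$\mathrm{KL}(\mathrm{Bern}(s)\|\mathrm{Bern}(t))\le\frac{(s-t)^2}{t(1-t)},$$

the two sample laws have divergence at most $64N\theta^2\|y\|^2/(3n)\le4/9$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For any predictor, the contributions of $\{B=b\}$ to its squared gaps under $v$ and $v'$ sum to at least $2\theta^2\|\bar y\|^2/n$. Their expectations under the respective sample laws therefore sum to at least $\theta^2\|\bar y\|^2/n$. Averaging over $v$ and summing over $b$ gives average error at least $\theta^2\|\bar y\|^2/2$. ∎

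To prove the theorem, choose pairwise incomparable menu sets $I_1,\dots,I_\omega$ strictly contained in a menu set $T$. If $\omega\ge2$, strictness is automatic. If $\omega=1$, take $I_1=\emptyset$.

Let $\pi$ be uniform on $\{I_1,\dots,I_\omega,T\}$, and let $y=\mathbf 1_{\{T\}}$. Then $\|y\|^2=1/(\omega+1)$, $\bar y(I_j)=1/2$ and $\bar y(T)=1$. Thus $\|\bar y\|^2\ge1/4$, and Lemma 1 with $n=\lfloor\log_2M\rfloor$ gives the bound. The law of $(B,A,Z)$ does not depend on $v$. ∎

### A.2 Proof: Approximation lower bound (Theorem 2)

Keep $\pi$, $T$ and $\bar y$ from A.1, and index the $\omega+1$ patterns by $\mathbb Z_{\omega+1}$. Let $B=(U,V)$ be uniform on $[(N+1)^2]\times\mathbb Z_{\omega+1}$, and let $Y=\mathbf 1[A=T]$. The class consists of $f_I=\bar y(I)$ and $g_I=\mathbf 1[I=T]$. Consider two kinds of distribution.

- Under $p_*$, $A\sim\pi$ is independent of $B$. Then $\varepsilon_f=0$.
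- For a map $\sigma:[(N+1)^2]\to\mathbb Z_{\omega+1}$, under $p_\sigma$ the pattern $A$ has index $V+\sigma(U)$. Now $B$ determines $Y$, so $h_I=Y$ for all $I\subseteq A$. Hence $\operatorname{Gap}^2(g)=0$. Moreover, $\varepsilon_g>0$ only on the event $A=T$, which has probability $1/(\omega+1)$.

Draw $\sigma$ uniformly, and consider the $N$ training users together with one test user. Their values of $U$ are distinct with probability at least $1/2$. Conditional on this event, the $N+1$ records have the same law under $p_*$ as under the mixture of the $p_\sigma$.

With conditional probability at least $1/2$, the test user has $A\ne T$. Its target is then $1/2$ under $p_*$ and $0$ under $p_\sigma$. Every prediction $x$ satisfies $(x-\frac12)^2+x^2\ge\frac18$. So the error under $p_*$ and the average error under $p_\sigma$ sum to at least $1/32$. One of these distributions gives error at least $1/64$. ∎

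### A.3 Proof: The oracle inequality (Theorem 3)

**Lemma 2.** *Fix $f,g\in\mathcal F$, a scale $\tau$ and a user. Put $m=\sum_{I\subseteq A}w_I$ and $s=\sum_{I\subseteq A}w_I|d_I|$. Then*

$$m\le\kappa,\qquad \tau m\le s,\qquad m^2\le2\kappa s,\qquad d_A^2\le\tau^2+2s .$$

**Proof.** Let $\nu_t\le\kappa$ be the number of minimal sets in $\{I\subseteq A:|d_I|>t\}$. A set $I$ is minimal exactly when $\max_{J\subsetneq I}|d_J|\le t<|d_I|$. So $w_I$ is the length of the interval of $t\ge\tau$ on which $I$ is minimal, and

$$m=\int_\tau^1\nu_t\,dt,\qquad s\ge\int_\tau^1t\,\nu_t\,dt .$$

The first two claims follow. For the third,

$$m^2=2\int_\tau^1\nu_t\int_\tau^t\nu_{t'}\,dt'\,dt\le2\kappa\int_\tau^1t\,\nu_t\,dt\le 2\kappa s.$$

For the last, $\nu_t\ge1$ whenever $t<|d_A|$. ∎

Let $f\in\mathcal F$ minimize $\operatorname{App}_\kappa$, with value $\alpha$. Fix $u\ge1$ and put

$$\tau_*^2=\max\{32\alpha,\ 528\kappa(\ln M+u)/N\}.$$

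We show that $\operatorname{Gap}^2(\hat f)\le196\tau_*^2$ with probability at least $1-2e^{-u}$. Integrating over $u$ then proves the theorem.

We may assume $\tau_*\le1$. The smallest scale is below $2/N\le\tau_*$, so there is a scale $\tau_0\in[\tau_*,2\tau_*)$.

**Step 1: The mean.** Fix $g\in\mathcal F$ and a scale $\tau\ge\tau_0$. Write $\psi=\psi_\tau^{f,g}$ and $S=\mathbb Es$. By (1),

$$\mathbb E\psi=\mathbb E\sum_{I\subseteq A}w_I\operatorname{sgn}(d_I)(h_I-f_I)-\frac S2\le\mathbb E[m\,\varepsilon_f]-\frac S2 .$$

The minimizer $a$ in the definition of $\operatorname{App}_\kappa(f)$ satisfies $a\le\alpha\le\tau^2/32$. Hence $(\varepsilon_f-\tau/4)_+^2\le(\varepsilon_f^2-a)_+$, and so

$$\mathbb E(\varepsilon_f-\tau/4)_+^2\le\frac{\tau^2}{32\kappa}.$$

Lemma 2 and Cauchy–Schwarz now give

$$\mathbb E[m\,\varepsilon_f]\le\frac\tau4\,\mathbb Em+\sqrt{2\kappa S\cdot\frac{\tau^2}{32\kappa}}\le\frac S4+\frac{S+\tau^2}8 .$$

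Therefore $\mathbb E\psi\le(\tau^2-S)/8$.

**Step 2: Concentration.** By Lemma 2, $|\psi|\le m\le\kappa$ and $\mathbb E\psi^2\le2\kappa S$. Apply (3) with $x=S/16+\tau^2/8$, noting that $S\le16x$. Except with probability at most $e^{-Nx/(66\kappa)}\le e^{-N\tau^2/(528\kappa)}$,

$$\mathbb P_N\psi_\tau^{f,g}\le-\frac S{16}+\frac{\tau^2}4. \tag{4}$$

A union bound over $g$ and the scales $2^j\tau_0$ gives total failure probability at most

$$\sum_{j\ge0}Me^{-4^j(\ln M+u)}\le2e^{-u}.$$

**Step 3: Selection.** Suppose (4) holds for all $g$ and all scales $\tau\ge\tau_0$. Then $f$ has score below $\tau_0$, and hence so does $\hat f$. In particular, $\hat f$ is not refuted at $\tau_0$. Taking $g=\hat f$ and $\tau=\tau_0$ in (4), antisymmetry gives

$$\frac S{16}-\frac{\tau_0^2}4\le\mathbb P_N\psi_{\tau_0}^{\hat f,f}\le\tau_0^2 .$$

Thus $S\le20\tau_0^2$. By Lemma 2, $\mathbb E(\hat f_A-f_A)^2\le41\tau_0^2$, where the expectation is over a fresh user. Also $\operatorname{Gap}^2(f)\le\alpha\le\tau_0^2/32$. The triangle inequality yields $\operatorname{Gap}(\hat f)\le7\tau_0\le14\tau_*$. ∎

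### A.4 Proof: Decision trees (Corollary 2)

Fix a user and vary $I\subseteq A$. Each split then either has a constant outcome or tests whether one index belongs to $I$. The sets $I$ that reach a given leaf of $f$ and a given leaf of $g$ thus form a subcube, which has a unique minimal element if it is nonempty.

Each family $\{I\subseteq A:|f_I-g_I|>t\}$ is a union of at most $L^2$ such subcubes. A minimal element of the union must be the minimal element of one of them. ∎

### A.5 Proof: Fixed augmentations (Theorem 4)

Normalize $\sum_Ic_I=1$, and choose $J$ with $c_J\le2^{-r}$. Let a fair coin decide whether $A=J$ or $A=[r]$, and let $Y$ be an independent fair bit. Then $h\equiv1/2$.

Put $t=1/(4\sqrt{\max\{N,2^r\}})$. The class is $\{h,f\}$, where $f=h+d$ with $d_J=2^{r/2}t\le1/4$ and $d_I=t$ for $I\ne J$. A tree with $r+1$ leaves computes $f$. At thresholds below $t$, the only minimal disagreement set is $\emptyset$. At other thresholds, only $J$ can disagree. Hence $\kappa=1$.

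The objective in (2) at $f$ minus its value at $h$ equals $N^{-1}\sum_{j=1}^N(u_j-v_j\xi_j)$, where

$$\xi_j=2Y_j-1,\qquad u_j=\sum_{I\subseteq A_j}c_Id_I^2\le2t^2,\qquad v_j=\sum_{I\subseteq A_j}c_Id_I .$$

If $A_j=[r]$, then $v_j\ge t$. So $\sigma^2=\sum_jv_j^2\ge Nt^2/2$ with probability at least $1/2$. Condition on patterns for which this holds.

The sum $G=\sum_jv_j\xi_j$ is symmetric, with $\mathbb EG^2=\sigma^2$ and $\mathbb EG^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\Pr(G>\sigma/\sqrt2)\ge1/24$. Moreover,

$$\sigma/\sqrt2\ge t\sqrt N/2\ge2Nt^2\ge\sum_ju_j .$$

Thus $f$ is selected with probability at least $1/48$. Its squared gap is at least $2^rt^2/2=\frac1{32}\min\{1,2^r/N\}$. ∎

### A.6 Proof: Interaction order (Theorem 5)

We first record the standard analysis of least squares, adapted to (2).

**Lemma 3.** *For a well-specified class of $M$ models and $W=\sum_Ic_I$, the estimator (2) satisfies*

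$$\mathbb E\sum_{I\subseteq A}c_I(\hat f_I-h_I)^2\le\frac{10W(1+\ln M)}N.$$

**Proof.** Let $\xi_f=\sum_{I\subseteq A}c_I[(f_I-Y)^2-(h_I-Y)^2]$. By (1), its mean is $Q_f=\mathbb E\sum_{I\subseteq A}c_I(f_I-h_I)^2$. Also $|\xi_f|\le W$, and Cauchy–Schwarz gives $\mathbb E\xi_f^2\le4WQ_f$. By (3),

$$\Pr(\mathbb P_N\xi_f\le0)\le e^{-NQ_f/(10W)}.$$

Since $\mathbb P_N\xi_{\hat f}\le0$, we get $\Pr(Q_{\hat f}>x)\le\min\{1,Me^{-Nx/(10W)}\}$. Integrate over $x$. ∎

**Upper bound.** Use $c_I=r^{D-|I|}$ for $|I|\le D$, and $c_I=0$ otherwise. Then $W\le er^D$. If $d$ is a difference of two models of order $D$, Möbius inversion gives

$$d_A=\sum_{J\subseteq A,\ |J|\le D}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}d_I .$$

Each $d_I$ occurs at most $\sum_{j\le D-|I|}\binom rj\le e\,c_I$ times. By Cauchy–Schwarz, $d_A^2\le e^2W\sum_{I\subseteq A}c_Id_I^2$. Lemma 3 now gives error $O(r^{2D}\log M/N)$.

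**Lower bound.** We construct a function $y$ of small norm such that $\bar y$ is large and has order $D$. Put $Q=\sum_{u=1}^{r+1}u^{2D}$, so that

$$\frac{(r+1)^{2D+1}}{2D+1}\le Q\le(r+1)^{2D+1}.$$

Under $\pi$, let $|A|=k$ with probability $p_k=(r+1-k)^{2D}/Q$ for $0\le k\le r$, and let $A$ be uniform given its size. Define

$$a(x)=\binom xD\frac{(r+1-x)_+^{2D}}Q,\qquad y_k=\frac1{p_k}\sum_{i=0}^D(-1)^i\binom Di a(k+i).$$

At nonnegative integers $l$, $a(l)$ vanishes unless $D\le l\le r$, where it equals $p_l\binom lD$. The binomial theorem therefore gives

$$\sum_{k=0}^rp_ky_k(1+x)^k=x^D\sum_{l=D}^rp_l\binom lD(1+x)^{l-D}.$$

Comparing coefficients of $x^j$ yields $\sum_kp_ky_k\binom kj=\binom jD\sum_kp_k\binom kj$. For $|I|=j$ we have $\Pr(A\supseteq I\mid|A|=k)=\binom kj/\binom rj$. Hence

$$\mathbb E_\pi[y_{|A|}\mid A\supseteq I]=\binom{|I|}D. \tag{5}$$

The right side counts the $D$-subsets of $I$, so it has interaction order $D$.

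Next we bound $y_k$. Write $u=r+1-k\le2r$. The function $a$ is $D$ times continuously differentiable. On $[k,k+D]$, Leibniz's rule gives

$$Q\,|a^{(D)}|=O_D\Big(\sum_{i=0}^Dr^{D-i}u^{D+i}\Big)=O_D(r^Du^D).$$

Up to sign, $p_ky_k$ is a $D$-th finite difference of $a$, and so equals $a^{(D)}$ at some point of this interval. Thus $|y_k|\le C_D(r/u)^D$ for a constant $C_D$.

Set $y(A)=y_{|A|}/(C_Dr^D)$. Then $|y|\le u^{-D}\le1$, and

$$\|y\|^2\le\frac{r+1}Q\le(2D+1)\,r^{-2D}.$$

Finally, $|A|\ge r/2$ has probability at least $2^{-2D-1}/(2D+1)$. On this event $\binom{|A|}D\ge(r/(2D))^D$. By (5), $\|\bar y\|^2$ is at least a positive constant depending only on $D$. Lemma 1 with $n=\lfloor\log_2M\rfloor$ completes the proof. ∎

### A.7 Proof: Independent features (Theorem 6)

Let $c_I=(1-\rho)^{r-|I|}$. This is the probability that no feature outside $I$ is disclosed, and that event is independent of $(B,Z_I,A\cap I)$. So every bounded $\phi_I(B,Z_I)$ satisfies

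$$\mathbb E[\mathbf 1_{A=I}\,\phi_I]=c_I\,\mathbb E[\mathbf 1_{A\supseteq I}\,\phi_I]. \tag{6}$$

Put

$$W(A)=\sum_{I\subseteq A}c_I=(2-\rho)^{|A|}(1-\rho)^{r-|A|}.$$

Multiplying the law of $A$ by $W$ gives the probability law $q$ under which features are disclosed independently at rate $\rho(2-\rho)$. In particular $\mathbb EW=1$ and $\mathbb E_q\ln W=\gamma r$. Hoeffding's inequality for $|A|$ gives

$$q(W<K_-)\le\eta,\qquad q(W>K_+)\le\eta .$$

**(a)** Let $B$ be constant. Compare the label $Y=0$ with the label $Y=\mathbf 1[W(A)\ge K_-]$. The class consists of the two corresponding PUC models, $0$ and $h$. Under the second distribution, (6) and (1) give

$$\mathbb Eh_A=\mathbb E[W(A)\,Y]=q(W\ge K_-)\ge1-\eta .$$

The squared gaps of any predictor under the two distributions thus sum to at least $\frac12\mathbb Eh_A^2\ge\frac12(1-\eta)^2$.

By Markov's inequality, $\Pr(W\ge K_-)\le1/K_-$. So the two samples can be coupled to coincide with probability at least $1-N/K_-$. The larger of the two expected errors is therefore at least $\frac14(1-\eta)^2(1-N/K_-)$.

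**(b)** Let $\mathcal L(f)=\mathbb E\sum_{I\subseteq A}c_I(f_I-Y)^2$. By (1) and (6), $\mathcal L(f)-\mathcal L(h)=\operatorname{Gap}^2(f)$. The learner minimizes $\mathbb P_N\ell_f$ over $\mathcal F$, where

$$\ell_f=\mathbf 1[W(A)\le K_+]\sum_{I\subseteq A}c_I(f_I-Y)^2 .$$

This loss satisfies $0\le\ell_f\le K_+$, $\mathbb E\ell_f^2\le K_+$ and $0\le\mathcal L(f)-\mathbb E\ell_f\le\eta$.

Put $\beta=K_+\ln(2M)/N$. The claim is trivial if $\beta>1$. Otherwise, the maximal form of Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Chapter 2) gives

$$\mathbb E\max_{f\in\mathcal F}|\mathbb P_N\ell_f-\mathbb E\ell_f|\le\sqrt{2\beta}+\beta/3\le2\sqrt\beta .$$

Hence $\mathbb E\mathcal L(\hat f)\le\min_f\mathcal L(f)+\eta+4\sqrt\beta$. Subtracting $\mathcal L(h)$ proves the claim. ∎
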